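# A SHARP THRESHOLD FOR THE CONVERGENCE OF THE ITERATES OF THE MODIFIED BROYDEN ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the modified Broyden algorithms of Pu and Tian with exact line search, allowing the rank-one correction to have relative size $\|g_k\|^\tau$. Their choice is $\tau=1$. For $n\ge4$ and objective functions with Łojasiewicz exponent $\theta\in[\frac12,1)$, we prove that all bounded runs with sufficient decrease converge if and only if $\theta(1+\tau)<1$. The original algorithms just miss this range. On a polynomial satisfying the Polyak–Łojasiewicz inequality, they have a run whose function values tend linearly to the minimum while the iterates circle a polygon forever. The same happens for BFGS and DFP and, when $n\ge5$, on a $C^\infty$ function with bounded level sets. A correction of logarithmic size makes every bounded run on a real analytic function converge, superlinearly if the Hessian at the limit is positive definite.

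## 1. Introduction

Consider the problem

$$\min\{f(x);\ x\in\mathbb R^n\}.\tag{1.1}$$

With exact line search, the Broyden algorithms all generate the same points (Dixon (1972)), and they converge superlinearly on uniformly convex functions (Powell (1971)). Without convexity, Pu and Yu (1990) show that the limit is stationary provided the points converge. Mascarenhas (2004, 2014), Dai (2013) and Diao (2026) construct runs that do not converge. In these runs the gradients stay away from zero, and Dai's polynomial example has no local minimizer.

Pu and Tian (1994) remove this failure by adding a rank-one term to the inverse matrix at each step. They prove that the gradients then tend to zero whenever the gradient is Lipschitz continuous and the level sets are bounded. The hypothesis of Pu and Yu thus turns into a question: **do the points of the modified algorithms converge, and how large must the added term be to make them converge?**

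The usual tool for such a question is the Łojasiewicz inequality. Absil, Mahony and Andrews (2005) use it to prove convergence of bounded descent sequences on analytic functions, under sufficient decrease and a fixed bound on the angle between the step and the negative gradient. The term of Pu and Tian only bounds the cosine of that angle below by a multiple of $\|g_k\|$. We show that this is exactly the borderline size, and that it is not enough.

Fix $\phi\in[0,1]$, symmetric positive definite matrices $Q,R$, and a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. Write $g_k=\nabla f(x_k)$ and $|g|_R=(g^TRg)^{1/2}$. From a point $x_1$ and a positive definite matrix $B_1$, the algorithm computes

$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kH_kg_k,\qquad H_k=B_k^{-1}.\tag{1.2}$$

The line search is exact: $\alpha_k>0$, $g_{k+1}^Ts_k=0$, and $f$ is nonincreasing along the step. The first local minimizer on the ray has these properties. Put

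$$y_k=g_{k+1}-g_k,\qquad a_k=g_k^TH_kg_k,\qquad \sigma_k=y_k^Ts_k=-g_k^Ts_k=\alpha_ka_k.$$

The Broyden update then takes the form

$$\tilde B_{k+1}=B_k-\frac{g_kg_k^T}{a_k}+\frac{y_ky_k^T}{\sigma_k}+\phi\,\frac{g_{k+1}g_{k+1}^T}{a_k}.\tag{1.3}$$

With $\tilde H_{k+1}=\tilde B_{k+1}^{-1}$ and $g=g_{k+1}$, the modified matrix is

$$H_{k+1}=\tilde H_{k+1}+\omega(|g|_R)\,\frac{\|Q\tilde H_{k+1}g\|}{|g|_R^3}\,Rgg^TR.\tag{1.4}$$

The choice $\omega(t)=t$ gives the algorithms of Pu and Tian with constant $Q$ and $R$. The choice $\omega=0$ gives the ordinary Broyden algorithms, including BFGS ($\phi=0$) and DFP ($\phi=1$).

Section 2 proves convergence of bounded runs with sufficient decrease when $\omega(t)\ge ct^\tau$ and $\theta(1+\tau)<1$. It adapts the argument of Absil, Mahony and Andrews.

Sections 3 and 4 contain the main result. For $n\ge4$ and $\omega(t)=t^\tau$, convergence can fail whenever $\theta(1+\tau)\ge1$, equality included. To our knowledge, this also gives the first runs of BFGS and DFP that minimize a Polyak–Łojasiewicz polynomial without converging. The idea of rotating some coordinates, contracting the others and interpolating an objective function comes from Mascarenhas and Dai. The new difficulties are that the gradient must contract too, that the polygon must consist of global minimizers, and that the correction survives in the limit at the critical exponent.

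Section 5 proves superlinear convergence at nondegenerate minimizers for a class of larger corrections, including a logarithmic one. Section 6 gives an example and a discussion.

We consider only runs that do not terminate. The letters $c,C$ denote positive constants independent of $k$. We write $\omega_k=\omega(|g_k|_R)$, and $\beta_k$ is the angle between $s_k$ and $-g_k$. Two invariance properties follow directly from (1.2)–(1.4).

- A change of variables $x=Mx'$ preserves the algorithm, with $R$ replaced by $M^{-1}RM^{-T}$ and $Q^2$ by $M^TQ^2M$.
- Multiplying $f$ and $B_1$ by $c>0$ has the same effect on the points as replacing $\omega(t)$ by $\omega(ct)$.

## 2. The Convergence of the Iterates below the Threshold

In this section we assume:

1. $f$ is continuously differentiable.
2. The sequence $\{x_k\}$ is bounded.

Let $f_*=\lim f(x_k)$. Formula (1.4) gives, for $k\ge2$,

$$a_k\ge\omega_k|g_k|_R\|Q\tilde H_kg_k\|,\qquad \|H_kg_k\|\le C(1+\omega_k)\|Q\tilde H_kg_k\|.$$

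Therefore

$$\cos\beta_k\ge\frac{c\,\omega_k}{1+\omega_k}.\tag{2.1}$$

We say that a run has *sufficient decrease* if, for some $\delta>0$ and all $k$,

$$f(x_k)-f(x_{k+1})\ge\delta\sigma_k.\tag{2.2}$$

For analytic functions this is automatic. The reason is a Bernstein-type inequality of the kind studied by Françoise and Yomdin (1997), and we give a direct proof.

**Lemma 2.1.** *If $f$ is real analytic, then (2.2) holds.*

*Proof.* Otherwise there is a subsequence along which $(x_k,s_k)\to(\bar x,\bar s)$ and $f(x_k)-f(x_{k+1})=o(\sigma_k)$. Let $f_j(x,s)$ be the $j$-th derivative of $f(x+ts)$ at $t=0$. The ring of analytic germs at $(\bar x,\bar s)$ is Noetherian. So for some $D\ge1$ we have $f_{D+1}=\sum_{j=1}^Dc_jf_j$ near this point, with bounded coefficients $c_j$.

Hence, on a fixed interval $[0,t_0]\subset[0,1]$, the functions $p_k(t)=f(x_k+ts_k)-f(x_k)$ satisfy linear equations $p_k^{(D+1)}=\sum_{j=1}^Dc_{jk}(t)p_k^{(j)}$ with uniformly bounded coefficients. Put

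$$n_k=\max_{1\le j\le D}|p_k^{(j)}(0)|\ge\sigma_k.$$

By Gronwall's inequality, $p_k/n_k$ is bounded in $C^{D+1}[0,t_0]$, so a subsequence converges in $C^D$. Since $f$ is monotone along the step, $|p_k|\le f(x_k)-f(x_{k+1})=o(n_k)$. The limit is therefore zero, which contradicts the definition of $n_k$. ∎

**Theorem 2.1.** *Suppose that (2.2) holds, that $\omega(t)\ge ct^\tau$ on $[0,1]$, and that*

$$\|g_k\|\ge c\,(f(x_k)-f_*)^\theta\tag{2.3}$$

*for large $k$, where $\tau,\theta>0$. If $\theta(1+\tau)<1$, then $\sum\|s_k\|<\infty$ and $x_k$ converges to a stationary point.*

*Proof.* The gradients are bounded, so (2.1) gives $\cos\beta_k\ge c\|g_k\|^\tau$. Put $e_k=f(x_k)-f_*>0$ and $\nu=1-\theta(1+\tau)\in(0,1)$. For large $k$,

$$e_k-e_{k+1}\ge c\|g_k\|^{1+\tau}\|s_k\|\ge c\,e_k^{1-\nu}\|s_k\|.$$

By concavity of $t^\nu$, we get $\|s_k\|\le C(e_k^\nu-e_{k+1}^\nu)$, which is summable. Finally, $c\|g_k\|^{1+\tau}\le\sigma_k/\|s_k\|\le\|y_k\|\to0$. ∎

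**Corollary 2.1.** *Suppose that for every $\tau>0$ there is $c_\tau>0$ with $\omega(t)\ge c_\tau t^\tau$ on $[0,1]$. If $f$ is real analytic, then every bounded run converges to a stationary point.*

*Proof.* By Łojasiewicz (1965), each point $\bar x$ has a neighborhood on which $\|\nabla f\|\ge c|f-f(\bar x)|^\theta$ for some $\theta\in(0,1)$. Finitely many such neighborhoods cover the set of cluster points, on which $f=f_*$. This gives (2.3) for some $\theta<1$. Apply Lemma 2.1, and then Theorem 2.1 with $\tau$ small. ∎

## 3. A Self-similar Solution of the Update Equations

In this section we assume:

1. $n=4$, and vectors are split as $x=(u,z)\in\mathbb R^2\times\mathbb R^2$.
2. $m\ge1$ is a real number, and $\tau_0=1/(2m-1)$.

Subscripts $u,z$ denote blocks, and $\Omega_\psi$ is the rotation of the plane through $\psi$. For a multiple $N$ of 6 and for $\mu\in(0,1)$, put

$$\varepsilon=\frac{2\pi}N,\quad \psi=\frac\pi3+\varepsilon,\quad \lambda=\mu^{1/(2m)},\quad T=\operatorname{diag}(\Omega_\varepsilon,\lambda\Omega_\psi),\quad S=\mu T^{-T}.$$

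We look for a step that reproduces itself when points are multiplied by $T$ and gradients by $S$. Fix $g=(\sqrt2,0,\sqrt2,0)^T$ and let $y=Sg-g$. The unknowns are $\mu$, a number $\alpha>0$ and a positive definite matrix $B$. They determine

$$H=B^{-1},\qquad s=-\alpha Hg,\qquad \bar x=(\bar u,\bar z)=(T-I)^{-1}s,$$

$$\tilde B=B-\alpha gg^T+yy^T+\phi\alpha\,Sgg^TS^T,\qquad J=\mu T^{-1}\tilde B^{-1}T^{-T}.$$

The limiting form of the correction in (1.4) will be

$$\Delta(J,h)=\|(Jh)_u\|\,\|h_z\|^{\tau_0-3}\begin{pmatrix}0&0\\0&h_zh_z^T\end{pmatrix}.$$

The equations to be solved are

$$\alpha g^THg=1,\qquad (Sg)^THg=0,\qquad H=J+\rho\,\Delta(J,g).\tag{3.1}$$

The first two say that $s$ is an exact step with $y^Ts=1$. In that case $\tilde B$ is the update (1.3).

**Lemma 3.1.** *There are $N$ and $\rho_0>0$ such that, for every $\rho\in[0,\rho_0]$, system (3.1) has a solution with*

$$\bar u\ne0,\qquad \bar z^Tg_z>0,\qquad (Jg)_u\neq0.\tag{3.2}$$

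*Proof. Step 1: the case $\phi=\rho=0$.* The third equation of (3.1) becomes

$$\mu^{-1}SBS^T-B=yy^T-\alpha gg^T.\tag{3.3}$$

Use the unitary coordinates $(u_1+iu_2,\,u_1-iu_2,\,z_1+iz_2,\,z_1-iz_2)/\sqrt2$. Then $g=(1,1,1,1)^T$, and $S$ is diagonal with entries

$$\nu_1=\bar\nu_2=\mu e^{i\varepsilon},\qquad \nu_3=\bar\nu_4=\mu^{1-1/(2m)}e^{i\psi}.$$

Real symmetric matrices become the Hermitian matrices $(b_{ij})$ that are unchanged by complex conjugation combined with the exchanges $1\leftrightarrow2$, $3\leftrightarrow4$. Equation (3.3) reads

$$(1-\nu_i\bar\nu_j/\mu)\,b_{ij}=\alpha-(1-\nu_i)(1-\bar\nu_j).\tag{3.4}$$

Set $\mu=e^{-\kappa\varepsilon}$ with $\kappa>0$, and set $\alpha=\mu^{2/m-4}$. Keep $b=b_{33}=b_{44}>1$ as an unknown, and define all other entries by (3.4).

For the moment regard $\varepsilon$ as a small real parameter. Let $\zeta=e^{i\pi/3}$, so that $1-\zeta=\bar\zeta$. The matrices $\varepsilon B_{uu}$, $B_{uz}$ and $B_{zz}$ are analytic in $(\varepsilon,b,\kappa)$. At $\varepsilon=0$ they are, respectively,

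$$\begin{pmatrix}\kappa^{-1}&(\kappa-2i)^{-1}\\(\kappa+2i)^{-1}&\kappa^{-1}\end{pmatrix},\qquad \begin{pmatrix}\bar\zeta&\zeta\\ \bar\zeta&\zeta\end{pmatrix},\qquad \begin{pmatrix}b&\zeta\\ \bar\zeta&b\end{pmatrix}.\tag{3.5}$$

The first and third are positive definite. Taking the Schur complement, we see that $B$ is positive definite for small $\varepsilon>0$ and that $H$ extends analytically to $\varepsilon=0$. There

$$Hg=\frac{(0,\,0,\,b-\zeta,\,b-\bar\zeta)^T}{b^2-1}.\tag{3.6}$$

We now impose the first equation of (3.1) and the remaining equation of (3.4):

$$\alpha g^THg-1=0,\qquad \varepsilon^{-1}\big[(1-\mu^{1-1/m})\,b-\alpha+|1-\nu_3|^2\big]=0.\tag{3.7}$$

Both left sides are analytic at $\varepsilon=0$, where they equal

$$\frac{2b-1}{b^2-1}-1,\qquad \sqrt3-\Big[5-\frac5{2m}-\Big(1-\frac1m\Big)b\Big]\kappa.$$

These vanish at $b=2$, $\kappa=\sqrt3/(3-\frac1{2m})$. Their Jacobian with respect to $(b,\kappa)$ is triangular, with diagonal entries $-\frac23$ and $-(3-\frac1{2m})$. So (3.7) has a solution with nonsingular Jacobian for every small $\varepsilon>0$.

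It remains to show that $\ell=(Sg)^THg$ vanishes. We have $\det(\mu^{-1}SBS^T)=\mu^{4-2/m}\det B$ and

$$\frac{\det(B+yy^T-\alpha gg^T)}{\det B}=(1+y^THy)(1-\alpha g^THg)+\alpha(g^THy)^2.$$

Thus (3.3) and $\alpha g^THg=1$ imply

$$(1-\alpha\ell)^2=\alpha\mu^{4-2/m}.\tag{3.8}$$

The right side is 1 by our choice of $\alpha$. By (3.6), $\ell$ tends to $[\bar\zeta(2-\zeta)+\zeta(2-\bar\zeta)]/3=0$ as $\varepsilon\to0$. Hence $\ell=0$ for small $\varepsilon$.

Next we check (3.2). As $\varepsilon\to0$, the third coordinate of $s$ tends to $(\zeta-2)/3$. Therefore

$$\bar z^Tg_z\to2\operatorname{Re}\frac{\zeta-2}{3(\zeta-1)}=1.$$

By (3.5) and (3.6), $B_{uz}s_z\to0$, so $B_{uu}s_u=-\alpha g_u-B_{uz}s_z\to-g_u$. Thus $s_u\ne0$ for small $\varepsilon$. This gives $\bar u\ne0$ and $(Jg)_u=(Hg)_u\ne0$. Fix a large multiple $N$ of 6 and take $\varepsilon=2\pi/N$.

The full system (3.1) has twelve equations in the twelve unknowns $(B,\alpha,\mu)$, and its Jacobian at this solution is nonsingular. To see this, take a variation annihilated by the Jacobian. Differentiating the determinant computation that led to (3.8) shows that it preserves $\alpha=\mu^{2/m-4}$ to first order. Nine of the real equations in (3.4) then express the variations of all entries other than $b$ through that of $\mu$. The two equations (3.7) force the variations of $b$ and $\mu$ to vanish.

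*Step 2: general $\phi$, with $\rho=0$.* Substitute

$$B=B^0+\mu\phi\alpha\,gg^T,\qquad \alpha^0=(1-\mu\phi)\alpha.$$

This change of unknowns is invertible because $\mu\phi<1$. The equation $\mu^{-1}SBS^T=\tilde B$ becomes (3.3) for $(B^0,\alpha^0)$. By the Sherman–Morrison formula, both $1/(g^THg)-\alpha$ and $Hg/(g^THg)$ are unchanged when $(B,\alpha)$ is replaced by $(B^0,\alpha^0)$. So Step 1 gives a solution with the same $s$ and $\mu$, again with nonsingular Jacobian.

*Step 3: small $\rho$.* The term $\Delta(J,g)$ is smooth near this solution because $(Jg)_u\ne0$. The implicit function theorem solves (3.1) for small $\rho$, and the conditions (3.2) are open. ∎

## 4. The Divergence of the Iterates at and above the Threshold

In this section we keep the notation of Section 3. We first construct an objective function for a solution given by Lemma 3.1.

**Lemma 4.1.** *There is a polynomial $F(u,z)=z^TA(u)z$, with $A(u)\succeq cI$ for all $u$, such that:*

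1. *$f=F^m$ satisfies $f(Tx)=\mu f(x)$ for all $x$, and $\nabla f(\bar x)=g$;*
2. *$p(t)=F(\bar x+ts)$ satisfies $p'<0$ on $[0,1)$, $p'(1)=0<p''(1)$, and $p(t)>p(1)$ for $t>1$.*

*Proof.* Put $F_0=(\bar z^Tg_z/2m)^{1/m}$ and $\gamma=g/(mF_0^{m-1})$. By (3.1) and (3.2),

$$\bar z^T\gamma_z=2F_0>0,\qquad \gamma^Ts<0,\qquad \gamma^TT^{-1}s=0.\tag{4.1}$$

So there is a positive definite matrix $A_*$ with $2A_*\bar z=\gamma_z$. The points $u^j=\Omega_\varepsilon^j\bar u$, with $j$ taken modulo $N$, are the vertices of a regular polygon. Define

$$A_0(u)=\sum_j\Big(\prod_{i\ne j}\frac{\|u-u^i\|^2}{\|u^j-u^i\|^2}\Big)\Omega_\psi^jA_*\Omega_\psi^{-j},\qquad E(u,z)=z^TA_0(u)z.$$

The products have no common zero and grow at infinity, so $A_0\succeq cI$ everywhere. Also $A_0(\bar u)=A_*$. Since $\Omega_\psi^N=I$, we have $E(Tx)=\lambda^2E(x)$.

Let $u(t)=\bar u+ts_u$ and $e(t)=E(\bar x+ts)$. Then $e(0)=F_0$ and $e(1)=\lambda^2F_0$. The vectors $\bar z$ and $\Omega_\psi\bar z$ are independent, so $e$ is bounded below on $\mathbb R$ by a positive constant. Choose $q\in C^\infty[0,1]$ with

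$$q(0)=F_0,\quad q(1)=\lambda^2F_0,\quad q'(0)=\gamma^Ts,\quad q'<0\text{ on }[0,1),\quad q'(1)=0<q''(1).\tag{4.2}$$

We multiply $E$ by a positive polynomial in $u$, invariant under $\Omega_\varepsilon$, that reproduces these properties.

Let $l_0$ be a nonzero affine function vanishing at $u^0$ and $u^1$, and let $t_0$ be an affine function with $t_0(u(t))=t$. Put

$$l_j=l_0\circ\Omega_\varepsilon^{-j},\qquad t_j=t_0\circ\Omega_\varepsilon^{-j},\qquad \Pi_j=\prod_{i\ne j}l_i.$$

For $j\ne0$, $\Pi_j(u(t))$ vanishes identically. On $[0,1]$, $\Pi_0(u(t))$ vanishes only at the endpoints, and these zeros are simple. Take $0<c_0<\min_{[0,1]}q/e$. Since $q/e=1$ at both endpoints, the function

$$h_0(t)=\frac{\sqrt{q(t)/e(t)-c_0}-\sqrt{1-c_0}}{\Pi_0(u(t))}$$

is smooth on $[0,1]$. Let $h$ be a polynomial that agrees with $h_0$ at 0 and 1 and is close to it in $C^2[0,1]$. Set

$$w(u)=c_0+\Big(\sqrt{1-c_0}+\sum_j\Pi_j(u)\,h(t_j(u))\Big)^2.$$

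This polynomial is invariant under $\Omega_\varepsilon$, and $w\ge c_0$. The function $w(u(t))e(t)$ has the same values and first derivatives as $q$ at 0 and 1, and is $C^2$-close to $q$. So it also satisfies (4.2). In particular, it exceeds $q(1)$ on some interval $(1,1+\delta]$.

To control the rest of the ray, choose $r$ with $\|\bar u\|<r<\|u(1+\delta)\|$, and put

$$W(u)=(\|u\|^2-\|\bar u\|^2)^2(\|u\|/r)^{2K}\ge0.$$

The function $W(u(t))$ has double zeros at 0 and 1. As the integer $K$ tends to infinity, it tends to zero in $C^2[0,1]$ and to infinity uniformly on $[1+\delta,\infty)$. So for large $K$, the polynomial $F=(w+W)E$ has property 2. It also satisfies $F(Tx)=\lambda^2F(x)$, $F(\bar x)=F_0$ and $p'(0)=\gamma^Ts$.

It remains to find the gradient at $\bar x$. We have $\nabla_zF(\bar x)=2A_*\bar z=\gamma_z$. From $p'(1)=0$ and the symmetry we get $\nabla F(\bar x)^TT^{-1}s=0$. By (4.1), $\nabla F(\bar x)-\gamma$ therefore has zero $z$-block and is orthogonal to both $s$ and $T^{-1}s$. Since $s_u$ and $\Omega_\varepsilon^{-1}s_u$ span the plane, $\nabla F(\bar x)=\gamma$. Hence $\nabla f(\bar x)=g$. ∎

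The next lemma is a version of Perron's classical stable manifold argument. It needs no hyperbolicity.

**Lemma 4.2.** *Let $\Phi$ be a $C^1$ map near a fixed point $\bar v\in\mathbb R^d$. Let $\Phi_k$ be continuous maps with $\|\Phi_k-\Phi\|\le C\eta_0^k$ on a neighborhood of $\bar v$, where $0<\eta_0<1$. Then, for some $k_0$, there is a sequence with $v_{k+1}=\Phi_k(v_k)$ for $k\ge k_0$ and $v_k\to\bar v$.*

*Proof.* Let $\Lambda=\Phi'(\bar v)$, and choose $\eta\in(\eta_0,1)$ different from the moduli of its eigenvalues. Let $P_-$ and $P_+$ be the spectral projections for moduli below and above $\eta$. The sequences $(e_k)_{k\ge k_0}$ with $\|e_k\|\le\eta^k$ form a convex set, compact in the product topology. On this set

$$r_j=\Phi_j(\bar v+e_j)-\bar v-\Lambda e_j=o(\eta^j)$$

uniformly. For large $k_0$, the formula

$$e_k'=\sum_{j=k_0}^{k-1}\Lambda^{k-1-j}P_-r_j-\sum_{j\ge k}\Lambda^{k-1-j}P_+r_j$$

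therefore maps the set continuously into itself. Here negative powers are taken on the range of $P_+$. The Schauder–Tychonoff theorem gives a fixed point. It satisfies $e_{k+1}=\Lambda e_k+r_k$, so we may take $v_k=\bar v+e_k$. ∎

**Theorem 4.1.** *Let $n\ge4$, $m\ge1$, $\phi\in[0,1]$, $Q$ and $R$ be given, and let $\tau_0=1/(2m-1)$. Suppose that either*

*(a) $\omega(t)=t^{\tau_0}$, or*

*(b) $\omega(t)=O(t^\tau)$ as $t\to0$, for some $\tau>\tau_0$.*

*Then there is a polynomial $F\ge0$, whose zero set is a plane, such that $f=F^m$ satisfies*

$$\|\nabla f(x)\|\ge c\,f(x)^{1-1/(2m)}\quad\text{for all }x,\tag{4.3}$$

*and the algorithm has a bounded run on $f$ with the following properties.*

1. *Each step ends at the first stationary point on its ray, which is also the unique global minimizer on the ray. The run has sufficient decrease.*
2. *$f(x_{k+1})/f(x_k)\to\mu\in(0,1)$, and $g_k\to0$.*
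3. *The cluster points of $\{x_k\}$ are the vertices of a polygon of global minimizers. In particular, $\{x_k\}$ does not converge.*

*Proof.* First let $n=4$. After a block diagonal change of variables we may assume $(Q^2)_{uu}=I$ and $R_{zz}=I$. In case (a), scaling $f$ allows us to take $\omega(t)=\rho t^{\tau_0}$ with $\rho=\rho_0$. In case (b), put $\rho=0$.

Take the solution of Lemma 3.1 for this $\rho$, and the function of Lemma 4.1. Euler's identity $z^T\nabla_zf=2mf$ and the bound $F\ge c\|z\|^2$ give (4.3).

*The limit map.* Take one step from a pair $(\hat x,\hat H)$ near $(\bar x,H)$. We use property 2 of Lemma 4.1 on a compact part of the ray, and $F\ge c\|z\|^2$ with $s_z\ne0$ on the rest. They show that the first stationary point $x^+$ on the ray is the unique global minimizer there, and that it depends smoothly on the pair. Let $\tilde H^+$ be the inverse of the resulting matrix (1.3). Define

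$$\xi=T^{-1}x^+,\qquad h=\nabla f(\xi),\qquad \hat J=\mu T^{-1}\tilde H^+T^{-T},$$

$$\Phi(\hat x,\hat H)=\big(\xi,\ \hat J+\rho\Delta(\hat J,h)\big).$$

Since $\nabla f(Tx)=S\nabla f(x)$, equations (3.1) say that $(\bar x,H)$ is a fixed point of $\Phi$. By (3.2), $\Phi$ is smooth near it.

*The actual iteration.* Write

$$x_k=T^k\hat x_k,\qquad H_k=\mu^{-k}T^k\hat H_k(T^k)^T,$$

and form $\xi,h,\hat J$ from $(\hat x_k,\hat H_k)$. The line search and (1.3) are invariant under linear changes of variables and under scaling of $f$. So, with $j=k+1$,

$$\hat x_j=\xi,\qquad \tilde H_j=\mu^{-j}T^j\hat J(T^j)^T,\qquad g_j=S^jh,\qquad \tilde H_jg_j=T^j\hat Jh.$$

By our normalization of $Q$ and $R$, the following hold uniformly near the fixed point:

$$\|Q\tilde H_jg_j\|=\|(\hat Jh)_u\|+O(\lambda^j),\qquad |g_j|_R=(\mu/\lambda)^j\big(\|h_z\|+O(\lambda^j)\big),$$

$$T^{-j}Rg_j=(\mu/\lambda^2)^j\big((0,h_z)+O(\lambda^j)\big).$$

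Substituting in (1.4) gives

$$\hat H_j=\hat J+\lambda^{-j}\,\omega(|g_j|_R)\big[\|h_z\|^{-\tau_0}\Delta(\hat J,h)+O(\lambda^j)\big].$$

Now $(\mu/\lambda)^{\tau_0}=\lambda$. Hence the term added to $\hat J$ is $\rho\Delta(\hat J,h)+O(\lambda^j)$ in case (a), and $O(\lambda^{j(\tau/\tau_0-1)})$ in case (b).

In both cases $(\hat x_{k+1},\hat H_{k+1})=\Phi_k(\hat x_k,\hat H_k)$, with $\Phi_k$ as in Lemma 4.2. That lemma gives a run, which we start at a large index, with $(\hat x_k,\hat H_k)\to(\bar x,H)$. Along it,

$$x_k-(u^k,0)\to0,\qquad \mu^{-k}f(x_k)\to f(\bar x)>0,\qquad \mu^{-k}\sigma_k\to1,\qquad g_k=O((\mu/\lambda)^k).$$

This proves properties 1–3 for $n=4$.

For $n>4$, first diagonalize $R$. Perform the construction in the first four coordinates, and add the squares of the other coordinates to $F$. Start with those coordinates equal to zero and with $B_1$ block diagonal. They then remain zero, and the run is unchanged. ∎

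For $m=1$, (4.3) is the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge c(f-\min f)$. Case (a) is then precisely the algorithm of Pu and Tian, and case (b) includes BFGS and DFP.

The function in Theorem 4.1 has unbounded level sets. With one more variable, we can meet all the hypotheses of the global convergence theorem of Pu and Tian.

**Theorem 4.2.** *In Theorem 4.1, let $n\ge5$ and let $m$ be an integer. Then properties 1–3 also hold for a run on a function $f\in C^\infty(\mathbb R^n)$ that has minimum value zero, a Lipschitz continuous gradient and bounded level sets, and that satisfies (4.3) on $\{x;\ f(x)\le f(x_1)\}$.*

*Proof.* Use the construction for $n>4$. Call the last coordinate $v$, and include the other added coordinates in $z$. Let $\chi_0(u)\ge0$ be a smooth convex function that tends to infinity and vanishes on a disc containing the $u$-components of all iterates. Replace the term $v^2$ of $F$ by $\chi^2$, where

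$$\chi(u,v)=v^2+v+\chi_0(u).$$

Call the result $F_1$. On the subspace $v=0$ we have $F_1\ge F$. Along all the steps, $F_1$ and $F$ have the same values and gradients. Thus the run, and properties 1–3, are the same for $F_1^m$.

The function $F_1$ tends to infinity, and its zero set is $\{z=0,\ \chi=0\}$. There $\nabla\chi\ne0$, since $\chi$ is convex and takes negative values. Near this compact set,

$$\|\nabla_zF_1\|\ge c\|z\|,\qquad \nabla_{(u,v)}F_1=2\chi\nabla\chi+O(\|z\|^2).$$

Hence $\|\nabla F_1\|^2\ge c(\|z\|^2+\chi^2)\ge cF_1$ near the zero set. Starting the run late enough gives (4.3) on the initial level set.

Finally, put $f=\varsigma F_1^m+(1-\varsigma)\|x\|^2$, where $\varsigma$ is a smooth, compactly supported cutoff with values in $[0,1]$ that equals 1 on a large ball. This makes the gradient Lipschitz continuous. It changes neither the initial level set nor the function near that set. ∎

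**Corollary 4.1.** *Fix $n\ge4$, $\phi\in[0,1]$, $Q$ and $R$.*

*(i) Let $\omega(t)=t^\tau$ with $\tau>0$, and let $\theta\in[\frac12,1)$. Consider all $C^2$ functions that attain their minimum and satisfy $\|\nabla f\|\ge c(f-\min f)^\theta$. All bounded runs with sufficient decrease on these functions converge if and only if $\theta(1+\tau)<1$.*

*(ii) Suppose that $\ln\omega(t)/\ln t$ has a limit in $[0,\infty]$ as $t\to0$. All bounded runs on all polynomials converge if and only if this limit is zero.*

*Proof.* For (i), use Theorem 2.1, and Theorem 4.1 with $m=1/(2-2\theta)$. Then $F^m$ is $C^2$, and $\theta(1+\tau)\ge1$ means $\tau\ge\tau_0$. For (ii), use Corollary 2.1, and Theorem 4.1(b) with a large integer $m$. ∎

## 5. The One-step Superlinear Convergence with a Larger Correction

By Corollary 4.1, no power of $\|g_k\|$ gives convergent iterates on all polynomials. We now show that a sufficiently large correction need not destroy superlinear convergence. In this section we assume:

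1. $x_k\to x^*$ and $\nabla f(x^*)=0$. The Hessian is positive definite at $x^*$ and Lipschitz continuous nearby.
2. $\omega(t)\ge ct^\tau$ on $[0,1]$ for some $\tau\in(0,1)$, and $\int_0^1\omega(t)\,dt/t<\infty$.

**Theorem 5.1.** *For every $\phi\in[0,1]$,*

$$\sum_k\frac{\|g_{k+1}\|^2}{\|g_k\|^2}<\infty.$$

*In particular, the convergence is one-step superlinear.*

*Proof.* Change variables so that $\nabla^2f(x^*)=I$, and let $k$ be large. We omit the index $k$ and write $+$ for $k+1$. Put

$$\eta=\|g\|^{1-\tau}+\omega_+,\qquad t=\|g_+\|^2/\sigma.$$

Then $\eta_k\to0$. The symbol $\approx$ means equality up to a factor $1+O(\eta)$.

Since $f$ decreases, $\|g_+\|+\|s\|\le C\|g\|$ and $\|y-s\|\le C\|g\|\|s\|$. Thus $\sigma\approx\|s\|^2\approx\|y\|^2$. From $g_+^Ts=0$ we get $\|g\|^2\approx\|g_+\|^2+\sigma$. Consequently

$$\sec^2\beta\approx\frac{\|g\|^2}\sigma\approx1+t,\qquad \sec^2\beta_+\approx1+t_+,\qquad \frac{\|g_+\|^2}{\|g\|^2}\approx\frac t{1+t}.\tag{5.1}$$

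By (2.1), we also have $\|s\|\ge c\|g\|^{1+\tau}$.

Let $K=H-Hgg^TH/a$. This matrix is positive semidefinite, and its kernel is spanned by $g$. The product of its nonzero eigenvalues is $\det'K=\|g\|^2\det H/a$. We use the following variant of the function of Byrd and Nocedal (1989):

$$\Psi=\operatorname{tr}K-\ln\det{}'K\ge0.$$

The inverse BFGS update is $H^0=VKV^T+ss^T/\sigma$, where $V=I-sy^T/\sigma$. Put $d^0=H^0g_+$ and $a^0=g_+^Td^0$. Using $Kg=0$ and $s^Tg_+=0$, we find

$$a^0=y^TKy,\qquad d^0=Ky-a^0s/\sigma,\qquad y^Td^0=0.$$

Hence

$$\operatorname{tr}H^0=\operatorname{tr}K+\frac{\|s\|^2}\sigma-\frac{\|s\|^2a^0}{\sigma^2}-\frac{2s^Td^0}\sigma.\tag{5.2}$$

We also have the standard formula $\det H^0=\alpha\det H$.

Let $D$ be the rank-one term in (1.4), computed with $H^0$ in place of $\tilde H_+$. Put $d=d^0+Dg_+$ and $a'=g_+^Td\ge a^0$. With $\gamma=(1+\phi a^0/a)^{-1}\in(0,1]$, formula (1.3) gives

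$$\tilde H_+=H^0-(1-\gamma)\frac{d^0d^{0T}}{a^0},\qquad \tilde H_+g_+=\gamma d^0.$$

So the actual correction is $\gamma D$. Therefore $H_+g_+=\gamma d$, and

$$K_+=\Big(H^0-\frac{d^0d^{0T}}{a^0}\Big)+\gamma\Big(\frac{d^0d^{0T}}{a^0}+D-\frac{dd^T}{a'}\Big).$$

The last bracket is positive semidefinite. Indeed, it equals $M-Mg_+g_+^TM/(g_+^TMg_+)$ for $M=d^0d^{0T}/a^0+D\succeq0$. We may thus replace $\gamma$ by 1 to bound the trace above, and by 0 to bound the determinant below. With $X=\|d\|^2/a'$ and $p=a^0/\|g_+\|^2$, this gives

$$\operatorname{tr}K_+\le\operatorname{tr}H^0+\operatorname{tr}D-X,\qquad \det{}'K_+\ge\frac{\sigma}{p\|g\|^2}\det{}'K.\tag{5.3}$$

Since $\|Dg_+\|\le C\omega_+\|d^0\|$, we have $\|d^0\|\le2\|d\|\le2X\|g_+\|$. It follows that

$$\operatorname{tr}D\le\frac{C\omega_+\|d^0\|}{\|g_+\|}\le C\eta X,\qquad \frac{|s^Td^0|}\sigma=\frac{|(s-y)^Td^0|}\sigma\le\frac{C\|g\|\|g_+\|}{\|s\|}X\le C\eta X.$$

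Moreover, $X\ge p\sec^2\beta_+$ and $\|s\|^2a^0/\sigma^2\approx pt$. Combining these facts with (5.1)–(5.3), we obtain

$$\Psi_+\le\Psi+1+C\eta-(1-C\eta)\,p\,(1+t+t_+)+\ln\big(p(1+t)\big).$$

The inequality $1-x\le-\ln x$ eliminates $p$:

$$\Psi_+\le\Psi+C\eta-\ln\frac{1+t+t_+}{1+t}.$$

Now $(1+t+t_+)^2\ge(1+t_+)(1+2t)$, and $\ln\frac{1+2t}{1+t}\ge\frac t{2(1+t)}$. Therefore, by (5.1),

$$\Psi_++\tfrac12\ln(1+t_+)\le\Psi+\tfrac12\ln(1+t)+C\eta-\frac{\|g_+\|^2}{8\|g\|^2}.$$

Summation gives

$$\sum_{j\le k}\frac{\|g_{j+1}\|^2}{\|g_j\|^2}\le C+C\sum_{j\le k}\eta_j.\tag{5.4}$$

The right side is $o(k)$. By the inequality of arithmetic and geometric means, $\|g_k\|^{1/k}\to0$. So $|g_k|_R\le2^{-k}$ for large $k$, and assumption 2 gives $\sum\eta_k<\infty$. The theorem follows from (5.4). ∎

**Corollary 5.1.** *Let $\omega(t)=[\ln(e+1/t)]^{-2}$, with $\omega(0)=0$, and let $f$ be real analytic. Then every bounded run converges to a stationary point. If the Hessian there is positive definite, the convergence is one-step superlinear.*

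*Proof.* This $\omega$ satisfies the hypotheses of both Corollary 2.1 and Theorem 5.1. ∎

## 6. An Example and the Discussion

Take $m=1$, $\phi=\rho=0$ and $N=12$ in Section 3. Then $\psi=\pi/2$, and the second equation of (3.7) becomes $\mu^3+\mu^2=1$. Numerically, $\mu\approx0.755$, $b\approx5.13$ and $\bar z^Tg_z\approx0.44$, and the matrix $(b_{ij})$ is diagonally dominant. This corresponds to a BFGS run that circles a dodecagon while the function value falls by about a quarter at each step. These rounded values are only an illustration and are not used in the proofs.

The proofs in Sections 2 and 5 use only bounds on the eigenvalues of $Q$ and $R$. They remain valid for the uniformly bounded, uniformly positive definite sequences $Q_k,R_k$ allowed by Pu and Tian. When $\omega=0$, a linear change of variables lets the examples start from $B_1=I$.

The results have three limits. First, the divergent runs have specially chosen starting data, and we do not claim that they fill an open set. Second, Corollary 5.1 gives one-step superlinear convergence only, not $n$-step second-order convergence. Third, our examples are either analytic or have bounded level sets, but not both. A polygonal example cannot have both properties, because an analytic function that is constant on a side of the polygon is constant on the whole line through it. Whether the iterates for $\omega(t)=t$ converge on every analytic function with bounded level sets is not decided here.
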